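# An Exchange Proof of the Error Bound for Partial Backups in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved Memory-Bounded Dynamic Programming plans for decentralized POMDPs by backing up only a few observations per agent. Seuken and Zilberstein bounded the resulting error by $T^2(1-\varepsilon)(R_{\max}-R_{\min})$, where $\varepsilon$ is the probability guaranteed to the observations used in a backup. We prove this bound with one exchange of subtrees per level. The proof needs no induction or value recursion, applies to any number of stored trees, and improves the bound by a factor of more than two. An example shows that $\varepsilon$ must refer to the observations actually used: if it is computed from the best observations for each history separately, the bound is false.

## 1 Introduction

A *decentralized partially observable Markov decision process* (DEC-POMDP) describes a team of agents that share a reward but act on private observations. Optimal finite-horizon planning in this model is NEXP-complete [Bernstein *et al.*, 2000], so practical planners approximate. Memory-Bounded Dynamic Programming (MBDP) stores only a few policy trees of each depth [Seuken and Zilberstein, 2007b]. Improved MBDP adds a second approximation, the *partial backup*, which enumerates subtrees for only $maxObs$ observations per agent [Seuken and Zilberstein, 2007a].

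The main theorem of the latter paper, its Theorem 1, bounds the error due to this second approximation by

$$\mu_T=T^2(1-\varepsilon)(R_{\max}-R_{\min}).$$

Our contribution is a short proof. It rests on the fact that every tree a full backup would create has a substitute in the partial backup, with the same root and the same retained branches. Using the substitutes has no effect unless an omitted observation occurs at that one step.

The statement needs one clarification. The original paper describes $\varepsilon$ both as a guaranteed probability for the observations used in each backup and by a formula that chooses the best observations anew for every history. Its proof relies on the first description, and we prove the theorem with that meaning. The two descriptions are not equivalent, and we show that the theorem is false under the second.

Section 2 reviews earlier work, and Sections 3 and 4 describe the model and the algorithm. The proof is in Section 5. Section 6 gives the counterexample and examines the constant in the bound.

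## 2 Related Work

The original argument [Seuken and Zilberstein, 2007a] is the only earlier proof of this theorem that we know. Following [Szer *et al.*, 2005], it splits a policy into a prefix and a completion indexed by joint observation sequences. It then inducts on the depth of the completion, expanding values over histories and posterior beliefs in a ten-line calculation that compares computed completions with optimal ones. We instead compare two policies that differ by a substitution at a single level, which makes that calculation unnecessary.

Both ingredients of our proof are familiar in other settings. Replacing a discarded subtree by a surviving one is the usual justification for pruning in dynamic programming [Hansen *et al.*, 2004], and bounded dynamic programming allows pruning at a controlled loss [Amato *et al.*, 2007]. Charging the remaining reward to an unlikely deviation is the idea behind the simulation lemma [Kearns and Singh, 2002; Lobel and Parr, 2024] and the quadratic bound for imitation learning [Ross and Bagnell, 2010].

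Other ways of reducing the observation set have also been studied. Observations can be merged according to value [Carlin and Zilberstein, 2008]. For single-agent tree search, the loss from ignoring observations can be bounded by the probability of the ignored trajectories [Barenboim and Indelman, 2023]. These results concern different algorithms, and our proof does not depend on them.

## 3 Decentralized POMDPs

**Definition 1 (DEC-POMDP)** A DEC-POMDP has agents $1,\dots,n$, a finite state set $S$, finite action sets $A_i$ and observation sets $\Omega_i$, and a horizon $T$. The initial state is drawn from a belief state $b\in\Delta S$. In each step $1,\dots,T$, the agents take a joint action $\vec a$ in the current state $s$. The next state is drawn from $P(s'|s,\vec a)$, a joint observation is drawn from $O(\vec o\,|\vec a,s)$, and the team earns $R(s,\vec a,s')\in[R_{\min},R_{\max}]$. Agent $i$ sees only its own component $o_i$.

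**Definition 2 (Policy Trees)** A depth-1 **policy tree** for agent $i$ is an action. A depth-$(t+1)$ tree consists of a root action and one depth-$t$ child for each $o_i\in\Omega_i$. A **joint policy** $\delta$ consists of one depth-$T$ tree per agent. Its expected total reward is $V(\delta,b)$.

Throughout, $b$ is an arbitrary initial belief state and $\delta^T$ is an optimal joint policy for it. We take $T\ge2$, since otherwise there are no backups. Note that the root action of a depth-$(t+1)$ subtree is executed in step $T-t$.

## 4 The Improved MBDP Algorithm

The algorithm builds sets $Q_i^t$ of depth-$t$ trees, starting with $Q_i^1=A_i$. For $t=1,\dots,T-1$ it performs three operations for each agent.

1. **Selection.** Heuristic belief states determine a nonempty set $Sel_i^t\subseteq Q_i^t$ of at most $maxTrees$ trees.
2. **Partial backup.** A heuristic determines a set $O_i^t\subseteq\Omega_i$ of at most $maxObs$ *retained* observations. One tree is created for every root action and every assignment of children from $Sel_i^t$ to the retained observations.
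3. **Fill-up.** The missing branches of each tree receive children from $Sel_i^t$, chosen by hill climbing. The completed trees form $Q_i^{t+1}$.

The output $\delta^T_{maxObs}$ is the best joint policy for $b$ in $Q_1^T\times\dots\times Q_n^T$.

It will not matter how the heuristics or the hill climbing make their choices. By operation 2, every tree with children in $Sel_i^t$ has a **substitute** in $Q_i^{t+1}$: a tree with the same root action and the same child at each retained observation.

## 5 Theoretical Analysis

We first make the two quantities in the theorem precise, and then prove the bound.

### 5.1 Error Bound

Write $\vec O^t=O_1^t\times\dots\times O_n^t$ for the joint observations retained for step $T-t$. The probability guaranteed to them is

$$\varepsilon=\min_{t,\theta,\vec a}\ \Pr(\vec o\in\vec O^t\mid\theta,\vec a).\tag{1}$$

Here $1\le t<T$, the joint history $\theta$ is any possible record of the $T-t-1$ preceding actions and observations, and $\vec a$ is any joint action. Averaging over histories shows that, under any joint policy, the observation in step $T-t$ lies in $\vec O^t$ with probability at least $\varepsilon$.

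The original theorem concerns partial backups only. Its authors expressly exclude the loss from selecting trees, and their proof treats that loss as zero. To separate the two losses, say that a joint policy *ends in* a family $X=(X_1,\dots,X_n)$ of sets of depth-$t$ trees if all depth-$t$ subtrees of each agent $i$ belong to $X_i$. Let $W(X)$ be the largest value at $b$ of such a policy. Then $W(Q^1)$ is the optimal value and $W(Q^T)$ is the value of the output, so

$$V(\delta^T,b)-V(\delta^T_{maxObs},b)
=\underbrace{\sum_{t=1}^{T-1}\big[W(Q^t)-W(Sel^t)\big]}_{\text{error due to selection}}
+\underbrace{\sum_{t=1}^{T-1}\big[W(Sel^t)-W(Q^{t+1})\big]}_{\text{error due to partial backups}}.\tag{2}$$

Every term is nonnegative, because a policy that ends in $Q^{t+1}$ also ends in $Sel^t$, and hence in $Q^t$.

**Theorem 1.** *For any belief state $b$ and any values of maxObs and maxTrees, the error of improved MBDP due to partial backups is at most*

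$$\frac{T(T-1)}{2}\,(1-\varepsilon)(R_{\max}-R_{\min})\ \le\ \mu_T .$$

*In particular, $|V(\delta^T,b)-V(\delta^T_{maxObs},b)|\le\mu_T$ when selection loses nothing.*

**Proof:** Fix $t$, and let $\delta$ be a best joint policy ending in $Sel^t$. In each agent's tree, exchange every depth-$(t+1)$ subtree for its substitute. The result is a joint policy $\delta'$ ending in $Q^{t+1}$.

Run $\delta$ and $\delta'$ from the same initial state, drawn from $b$, and give them the same transitions and observations as long as their actions agree. Substitutes preserve root actions, so the runs coincide through step $T-t$. With probability at least $\varepsilon$, the joint observation in that step lies in $\vec O^t$. Each agent then enters the same subtree in both runs, and the runs coincide to the end. Otherwise, only the last $t$ rewards can differ. Hence

$$W(Sel^t)-W(Q^{t+1})\ \le\ V(\delta,b)-V(\delta',b)\ \le\ t\,(1-\varepsilon)(R_{\max}-R_{\min}).$$

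Summing over $t=1,\dots,T-1$ proves the theorem. □

### 5.2 Convergence

**Corollary 1.** *Enlarging the retained sets never increases the bound. When all observations are retained, the error due to partial backups is 0.*

**Proof:** Each probability in (1) is nondecreasing in $\vec O^t$ and equals 1 when nothing is omitted. □

The decrease need not be strict, since an added observation may have probability zero.

## 6 Examples

The following examples show the limits of Theorem 1. They are not needed for its proof.

### 6.1 The Meaning of $\varepsilon$

The formula for $\varepsilon$ displayed in [Seuken and Zilberstein, 2007a] has a maximum inside the minimum:

$$\varepsilon^*=\min_{\theta,\vec a}\ \max_{|O_1|,\dots,|O_n|\le maxObs}\ \Pr(\vec o\in O_1\times\dots\times O_n\mid\theta,\vec a).$$

That paper then asserts that the observations used in a backup always have at least this probability, and applies the assertion in its base case and in its step (6). Whenever the assertion holds, we have $\varepsilon\ge\varepsilon^*$, so Theorem 1 gives the bound with $\varepsilon^*$ as well. However, the algorithm fixes one retained set per agent and level, whereas the maximizing sets can vary with the history. No choice of heuristic closes this gap.

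**Proposition 1.** *There is a two-agent DEC-POMDP with $maxObs=2$ and $\varepsilon^*=1$ on which the error due to partial backups is positive, for every $maxTrees\ge2$ and every choice of heuristics, retained sets and fill-up.*

**Proof:** Let $T=20$. Both agents have actions $\{0,1\}$ and receive the same observation from $\Omega=\{0,\dots,511\}$. The state consists of a clock and a fixed triple $(x_0,x_1,c)$, drawn uniformly from $\Omega\times\Omega\times\{0,1\}$. Steps 1 to 18 reveal the binary digits of $x_0$ and $x_1$, one at a time. Step 19 reveals $x_c$, and any later observation is 0. The only nonzero reward is 1, earned if agent 1 plays $c$ in step 20. At most two observations are possible after any history, so $\varepsilon^*=1$.

An optimal policy earns 1 whenever $x_0\ne x_1$, and every policy earns $1/2$ on average when $x_0=x_1$. The first selection keeps both one-step trees, so $W(Sel^1)$ is the optimal value.

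The first backup gives agent 1 at most $2\cdot2^2=8$ trees, each of which maps $\Omega$ to a final action. Since $512>2^8$, there are observations $x\ne y$ that none of these trees distinguishes. In a policy ending in $Q^2$, the tree used for the last two steps is determined by $(x_0,x_1)$. Given $(x_0,x_1)=(x,y)$, the final action is therefore independent of $c$, and the expected reward is $1/2$. This event has positive probability, so $W(Q^2)<W(Sel^1)$. □

With $\varepsilon^*$ in place of $\varepsilon$, the bound on this problem would be 0. It fails even if $maxTrees$ is so large that no tree is discarded, in which case full backups return an optimal policy.

### 6.2 The Constant

The factor $T(T-1)/2$ cannot be lowered without using some property of the fill-up rule. Suppose each step reveals to all agents an independent bit that equals 0 with probability $\varepsilon\in(1/2,1)$. From step 2 on, agent 1 must repeat the preceding bit. Each step before its first mistake pays 1, and all other steps pay 0. The optimal value is $T$.

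Retain only the observation 0, discard no trees, and fill every missing branch with a tree whose root action is 0. The best resulting policy is paid in step $t+1$ exactly when the first $t$ bits are 0. Its error is $\sum_{t=1}^{T-1}(1-\varepsilon^t)$, and the ratio of this error to the bound of Theorem 1 tends to 1 as $\varepsilon\to1$.

## 7 Conclusion

The error bound for partial backups follows from an exchange of subtrees. At level $t$ the exchange matters with probability at most $1-\varepsilon$ and affects at most $t$ rewards, so the quadratic dependence on the horizon is the sum $1+\dots+(T-1)$. Each agent's tree is modified separately, which keeps the policy decentralized without any reasoning about the agents' beliefs.

Like the original analysis, ours does not bound the error due to selection. Equation (2) shows that the two errors add, so a bound on its first sum would combine with Theorem 1 to give a guarantee for the whole algorithm.
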